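# Linear Expected Cost of Bayesian A* Road Tracking: A Proof by Counting Words

Claude

*Autonomous unpublished manuscript*

**Abstract** *Coughlan and Yuille (2002) proved that A\* search tracks a road of length N, in the model of Geman and Jedynak, with O(N) expected node expansions and bounded expected error. We give an elementary proof. Each false expansion is charged to the shortest stretch of the true road whose reward it matches or exceeds. These stretches form a prefix-free set of words, so their probabilities sum to at most one. The argument covers every heuristic in the original theorem and gives smaller constants. With a different heuristic it gives linear complexity whenever the order parameter $K_B$ is positive, including the range that the original paper left open.*

**Keywords:** (I) Heuristic Search, (II) A*, (III) Expected Complexity, (IV) Prefix-Free Sets, (V) Sequential Decoding.

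## 1 Introduction

A Bayesian model says how its own data are generated, so one can ask what an inference algorithm costs on average over those data. Coughlan and Yuille (2002), cited below as CY, studied this question for the road tracking model of Geman and Jedynak (1996), in which one path is hidden among the $Q^N$ paths of a tree.

Their main theorem says that A* explores $O(N)$ segments and makes $O(1)$ errors in expectation, provided an exponent determined by the heuristic exceeds $\log Q$. They state it as Theorems 6 and 7 for the Bhattacharyya heuristic, and as Theorem 8 in general. Their proof uses Sanov's theorem, a constrained minimization over four histograms, and a union bound over the length of the competing true path. General heuristics also require a convexity theorem and a case analysis.

We prove the full theorem without these steps. The main estimate is a single chain of inequalities, equation (7), and the extension to general heuristics takes two identities. No result of CY is assumed.

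Two bodies of earlier work are close to ours.

Firstly, this form of A* is the stack algorithm of sequential decoding (Zigangirov 1966, Jelinek 1969). We know of no later proof of the CY theorem itself, but the decoding analyses can be adapted to it, and they already avoid Sanov's theorem. Like CY, they group false nodes by where they leave the true path, and they note that an explored node must do as well as some true node. We keep both ideas. They then handle the unknown position of that true node in one of two ways:

- They take a union bound over its depth, apply a Chernoff bound to each term, and sum the terms (Jelinek 1974; see Palaiyanur and Sahai 2007, Section III-D).
- They bound the tail of the minimum reward on the true path, bound the work given that minimum, and sum over its values (Johannesson and Zigangirov 1999; see Banerjee, Lenz and Wachter-Zeh 2022, Section IV).

Our saving over these arguments is that this stage needs no estimate of its own: it reduces to adding the probabilities of disjoint events. One series disappears, together with its convergence condition and the constant it produces.

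Secondly, comparing two probability laws word by word at a first passage time is the device of Ville (1939) and Wald (1945), and the bound on prefix-free sets is the probabilistic form of the inequality of Kraft (1949). These tools are classical. Our contribution is to apply them once, to the false path and the true path together.

Section (2) describes the model and states the bounds to be proved. Section (3) gives the proof for the Bhattacharyya heuristic, and Section (4) treats the other heuristics. Section (5) concerns the queue and is not needed for the main theorem.

## 2 Problem Formulation

### 2.1 Tree Search: the Geman and Jedynak Model

The tree has depth $N$, and the $Q\ge 2$ segments below each internal node are indexed by *moves* $t$. We identify a segment with the node at its lower end. The *target path* starts at the root and makes $N$ independent moves with distribution $P_{\Delta G}$. All other segments are *false*. Given the target, the segments carry independent *observations* $y$ from an alphabet of size $J$, with distribution $P_{on}$ on the target and $P_{off}$ elsewhere.

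The *label* of a segment is the pair $z=(t,y)$. With logarithms to base 2, set

$$p(z)=P_{\Delta G}(t)P_{on}(y),\qquad q(z)=\frac{P_{off}(y)}{Q},\qquad r(z)=\log\frac{p(z)}{q(z)}. \tag{1}$$

Then $r(z)$ is the reward that CY assign to the segment. As in their analysis, rewards are finite, so $p$ and $q$ are taken to be positive.

A *word* $u$ is a finite sequence of labels, and $|u|$ is its length. Every distribution on labels is extended to words by multiplication.

### 2.2 Distractor Paths

For $n\geq1$ and $1\le i\le N$, let $A_{n,i}$ be the set of nodes reached from the root by $i-1$ target segments followed by $n$ false segments. The labels of these $n$ segments form the *false word* of the node. Let $T_i$ be the word on target segments $i,\dots,N$.

We say that a pair of nonempty words $(u,w)$ *occurs at $i$* if $u$ is the false word of a node in $A_{|u|,i}$ and $w$ is a prefix of $T_i$. Then

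$$\Pr\{(u,w)\text{ occurs at }i\}\le Q^{|u|}\,q(u)\,p(w). \tag{2}$$

Indeed, $w$ is a prefix of $T_i$ with probability at most $p(w)$. Given the target and its observations, the moves in $u$ select at most one node of $A_{|u|,i}$. The false segments leading to that node show the observations $y_j$ of $u$ with probability $\prod_j P_{off}(y_j)=Q^{|u|}q(u)$.

### 2.3 A*

A *heuristic* is a real number $H$, written $H_L+H_P$ in CY. Put $S(z)=r(z)-H$ and extend $S$ to words by addition. The *A\* reward* $S(v)$ of a node $v$ is the value of $S$ on the word from the root to $v$.

The queue initially holds the root. Each iteration removes, or *explores*, a node of highest A* reward, with ties broken arbitrarily. If the node has depth $N$, the algorithm returns its path and stops. Otherwise the children of the node enter the queue. Thus every iteration begins with exactly one target node in the queue, namely the first one not yet explored.

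Let $M$ be the number of false segments explored, and let the *error* $L$ be the number of false segments on the returned path. At most $N+M$ segments are explored in all.

CY associate two exponents $a,b$ with each of their heuristics; we recall them in Sections (3) and (4). Their theorem states that if $a>\log Q$, then

$$\mathbf{E}M\le N\,C_2(b)\,C_1(a-\log Q),\qquad \mathbf{E}L\le C_2(b)\,C_1(a-\log Q), \tag{3}$$

where

$$C_1(x)=\sum_{n\ge1}n(n+1)^{J^2Q^2}2^{-nx},\qquad C_2(x)=\sum_{m\ge0}(m+1)^{J^2Q^2}2^{-mx}. \tag{4}$$

(As in their proof, the first bound counts the false segments. The at most $N$ target segments are additional.)

## 3 Convergence Proof with the Bhattacharyya Heuristic

For $0<s<1$ define a distribution on labels, and its mean reward, by

$$\phi_s(z)=\frac{p(z)^s\,q(z)^{1-s}}{Z_s},\qquad H_s=\sum_z\phi_s(z)\,r(z), \tag{5}$$

where $Z_s$ normalizes $\phi_s$. This is the product of the two geometric mixtures used in CY, one for observations and one for moves, with $\lambda=1-s$. Each of our means and Kullback-Leibler divergences is therefore the sum of their two corresponding terms.

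The *Bhattacharyya heuristic* is $H=H_{1/2}$. Its exponents are the nonnegative numbers $\Psi_1=D(\phi_{1/2}\|q)$ and $\Psi_2=D(\phi_{1/2}\|p)$, where $D(\phi\|q)=\sum_z\phi(z)\log(\phi(z)/q(z))$.

By (5), $\log(\phi_{1/2}/q)$ is $S/2$ plus a constant, and $\log(\phi_{1/2}/p)$ is $-S/2$ plus a constant. Since $S$ has mean zero under $\phi_{1/2}$, averaging shows that these constants are $\Psi_1$ and $\Psi_2$. So the following condition holds, with equality, for $s=1/2$, $a=\Psi_1$, $b=\Psi_2$:

$$q(z)\le 2^{-a-sS(z)}\phi_s(z),\qquad p(z)\le 2^{-b+sS(z)}\phi_{1-s}(z)\qquad\text{for every label } z. \tag{6}$$

We use no other property of the heuristic. Throughout, $\delta=a-\log Q$.

**Theorem 1.** *Suppose that (6) holds with $0<s<1$ and $b\ge0$. Then the expected number of explored nodes in $A_{n,i}$ is at most $2^{-b-n\delta}$.*

**Proof.** For a word $u$ of length $n$, let $W(u)$ be the set of nonempty words $w$ such that $S(w)\le S(u)$ and no shorter nonempty prefix of $w$ has this property. A sequence of independent labels drawn from $\phi_{1-s}$ begins with at most one word of $W(u)$. Hence $\sum_{w\in W(u)}\phi_{1-s}(w)\le1$.

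Suppose that $v\in A_{n,i}$, with false word $u$, is being explored. Its ancestor at depth $i-1$ has already been explored, so the target node in the queue has depth at least $i$. The A* reward of that node is at most $S(v)$. Cancelling the $i-1$ shared segments, we find a nonempty prefix $w$ of $T_i$ with $S(w)\le S(u)$. The shortest such prefix lies in $W(u)$.

So every explored node of $A_{n,i}$ yields a pair $(u,w)$ that occurs at $i$ and has $w\in W(u)$, and distinct nodes yield distinct pairs. By (2), the expected number of these pairs is at most

$$Q^n\sum_{|u|=n}\ \sum_{w\in W(u)}q(u)\,p(w)\ \le\ Q^n\,2^{-na-b}\sum_{|u|=n}\phi_s(u)\sum_{w\in W(u)}\phi_{1-s}(w)\ \le\ 2^{-b-n\delta}. \tag{7}$$

For the first inequality, multiply (6) over the labels of $u$ and $w$. This produces the factor $2^{-na-|w|b-s(S(u)-S(w))}$, which is at most $2^{-na-b}$. ∎

The main result follows by summation.

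**Theorem 2.** *Suppose that (6) holds with $0<s<1$, $b\ge0$ and $\delta>0$. Then*

$$\mathbf{E}M\le N\,2^{-b}\sum_{n\ge1}2^{-n\delta}=\frac{N\,2^{-b}}{2^\delta-1},\qquad \mathbf{E}L\le 2^{-b}\sum_{n\ge1}n\,2^{-n\delta}=\frac{2^{\delta-b}}{(2^\delta-1)^2}, \tag{8}$$

*and these bounds imply (3). In particular, (3) holds for the Bhattacharyya heuristic, with $a=\Psi_1$ and $b=\Psi_2$, whenever $\Psi_1>\log Q$.*

**Proof.** Summing Theorem 1 over $n\ge1$ and $1\le i\le N$ bounds $\mathbf{E}M$. If $L=n\ge1$, then the returned node is an explored node of $A_{n,N+1-n}$. So $\Pr\{L=n\}\le2^{-b-n\delta}$, which bounds $\mathbf{E}L$. Finally, $2^{-b}\le1\le C_2(b)$, and both series in (8) are at most $C_1(\delta)$ term by term. ∎

## 4 Alternative Heuristics

CY consider heuristics with $-D(q\|p)<H<D(p\|q)$. They write such a heuristic as $H=H_\theta$ with $0<\theta<1$, and pair it with $\hat H=H_{1-\theta}$. Put $s=1-\theta$ if $H\ge\hat H$, and $s=\theta$ otherwise. Then $H_s\le H\le H_{1-s}$, and in both cases their definition of the exponents (their equation (21)) reads

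$$\hat\Psi_1=D(\phi_s\|q),\qquad \hat\Psi_2=D(\phi_{1-s}\|p). \tag{9}$$

**Theorem 3.** *Let $0<s<1$ and $H_s\le H\le H_{1-s}$. If $\hat\Psi_1>\log Q$, then (8), and hence (3), holds with $a=\hat\Psi_1$ and $b=\hat\Psi_2$.*

**Proof.** By (5), $\log(\phi_s/q)$ is $sr$ plus a constant, and $\log(\phi_{1-s}/p)$ is $-sr$ plus a constant. Averaging under $\phi_s$ and $\phi_{1-s}$ respectively identifies the constants:

$$\log\frac{\phi_s}{q}=\hat\Psi_1+s(r-H_s)\ \ge\ \hat\Psi_1+sS,\qquad \log\frac{\phi_{1-s}}{p}=\hat\Psi_2-s(r-H_{1-s})\ \ge\ \hat\Psi_2-sS.$$

This is (6). Since $\hat\Psi_2\ge0$, Theorem 2 applies. ∎

This completes the proof of Theorems 6, 7 and 8 of CY.

The same argument reaches further. The order parameter of Yuille and Coughlan (2000) is

$$K_B=-2\log Z_{1/2}-\log Q=\Psi_1+\Psi_2-\log Q.$$

CY obtain no complexity bound when $K_B>0$ but $\Psi_1\le\log Q$. Because Theorem 2 allows $b=0$, we can choose $H$ so that $a$ receives all of $\Psi_1+\Psi_2$. This choice is the counterpart of setting the bias of a sequential decoder equal to the cutoff rate (see Gallager 1968, Section 6.9).

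**Theorem 4.** *If $K_B>0$, then A\* with the heuristic $H=K_B+\log Q$ satisfies*

$$\mathbf{E}M\le\frac{N}{2^{K_B}-1},\qquad \mathbf{E}L\le\frac{2^{K_B}}{(2^{K_B}-1)^2}.$$

**Proof.** Here $1/Z_{1/2}=2^{H/2}$, so $\phi_{1/2}=q\,2^{H+S/2}=p\,2^{-S/2}$. Thus (6) holds with $s=1/2$, $a=H$ and $b=0$. Apply Theorem 2 with $\delta=K_B$. ∎

## 5 Sorting the Queue

CY also study the cost of inserting a node into a queue kept as a sorted list. Their analysis rests on their Theorem A.3, which bounds the number of queued nodes whose reward is close to, or above, that of the target. It too follows from (2) and (6). Let $x_k$ be the target node at depth $k$.

**Theorem 5.** *Suppose that (6) holds with $0<s<1$, $b>0$ and $\delta>0$. Fix $k\le N$ and $\Lambda\ge0$. The expected number of false nodes $v$ that ever share the queue with $x_k$ and satisfy $S(v)\ge S(x_k)-\Lambda$ is at most*

$$\frac{2^{s\Lambda}}{(2^\delta-1)(2^b-1)}.$$

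**Proof.** Such a node is not a descendant of $x_k$, so it lies in some $A_{n,i}$ with $i\le k$. Let $u$ be its false word, and let $w$ be the prefix of $T_i$ of length $m=k+1-i$. Then $(u,w)$ occurs at $i$ and $S(w)\le S(u)+\Lambda$.

By (2) and (6), any fixed pair with these lengths and this inequality occurs at $i$ with probability at most $2^{s\Lambda-n\delta-mb}\phi_s(u)\phi_{1-s}(w)$. Sum over all $u$ and $w$ of lengths $n$ and $m$, and then over $n,m\ge1$. ∎

The hypothesis $b>0$ holds in Theorem 3, because $\hat\Psi_1>0$ forces $p\ne q$ and hence $\phi_{1-s}\ne p$.

Now take $\Lambda=\max_z|S(z)|$. In an iteration that begins with $x_k$ in the queue, every inserted child has A* reward at least $S(x_k)-\Lambda$. Starting from the top of the list, it can pass only its siblings, $x_k$, and the nodes counted in Theorem 5. So for each $k$, even the most expensive of these insertions has bounded expected cost.

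The number of insertions is not independent of their cost, so we do not infer a bound on the total time spent on a sorted list. Linear expected total time, with arithmetic at unit cost, is obtained by using the buckets of Jelinek (1969) instead. Store each node $v$ in an array of $O(N)$ buckets, at position $\lfloor S(v)\rfloor$, and always explore a node from the highest nonempty bucket. The children of that node lie within $\lceil\Lambda\rceil$ buckets of it. So the highest nonempty position moves by at most $\lceil\Lambda\rceil$, and each iteration takes constant time.

The node chosen in this way has A* reward within 1 of the best. The proof of Theorem 1 then applies with $S(w)\le S(u)+1$ in place of $S(w)\le S(u)$, and the bounds (8) grow only by the factor $2^s<2$.

## 6 Conclusion

The theorem of Coughlan and Yuille follows from a pair of inequalities about a single label, together with the fact that a sequence begins with at most one word of a prefix-free set. The resulting bounds have no factor depending on the size of the observation alphabet, and the series $C_2(b)$ is replaced by $2^{-b}$. Since $b$ may then be zero, the same proof gives linear expected complexity and bounded expected error, for a suitable heuristic, whenever $K_B>0$.
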